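# Last-Action Importance Weights for Off-Policy Temporal-Difference Learning, with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the product of importance sampling ratios in the off-policy TD(λ) algorithm of Precup, Sutton and Dasgupta (2001) can be reduced without changing its solution. We consider finite MDPs, episodic or continuing, in which the target and behavior policies differ at $k$ states that the learner can recognize. It suffices to multiply the ratios of the *most recent action at each of these states*. In steady state this bounded weight reproduces the on-policy distribution exactly, up to a constant factor. If both policies are soft, its normalized variance is at most $(R-1)^2/(4R)$, where $R$ is the product over the $k$ states of the largest ratio divided by the smallest. We prove that no exact weighting has a smaller worst case over the dynamics, not even one that knows them. For $\gamma\lambda<1$, a version with $2k$ ratios converges w.p.1 to the on-policy TD(λ) solution under standard conditions, with no assumption on the variance of long products. Among rules that select their ratios or update their memory without reference to the target policy, these product lengths, and the memory used for $\lambda=0$, are the least possible in the worst case. The variance can still be exponential in $k$ on easy problems. For $\lambda=0$ we show that a longer record of the past drives this excess to zero while remaining exact.

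---

Linear TD(λ) is stable when its updates are distributed as they would be under the policy being evaluated (Tsitsiklis & Van Roy, 1997), and it can diverge otherwise (Baird, 1995). Precup, Sutton and Dasgupta (2001) restored the on-policy distribution by weighting each update with the product of all importance sampling ratios since the start of the episode. Their convergence theorem assumes that this product has bounded variance, which they ensure by limiting the length of episodes. They also showed that the product can be restarted within an episode, at the cost of changing the solution. It is natural to ask how long, and how variable, the correction must be if the solution is to be kept.

Later work has mostly avoided this question. Emphatic methods discount or truncate the product and settle for a different distribution (Sutton, Mahmood & White, 2016; Hallak et al., 2016; Zhang & Whiteson, 2022). Other methods drop the ratios that appear not to affect the return (Guo, Thomas & Brunskill, 2017; Bossens & Thomas, 2022). Density-ratio methods replace the product by a learned ratio of stationary distributions, which is exact only in the limit of a second learning process (Hallak & Mannor, 2017; Liu et al., 2018). When states are recognizable, one can also assemble on-policy trajectories by queueing or rejecting transitions (Mandel et al., 2016). Finite variance is therefore attainable. Our concern is the best that is attainable.

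The optimal correction turns out to be a small change to the original one. When a state is revisited, its new ratio *replaces* the old one in the product, and the product is carried over from one episode to the next. The change recalls the passage from accumulating to replacing traces (Singh & Sutton, 1996). It involves no model, no learned ratio and no rejection step, yet in the worst case it is as good as the true density ratio.

Our main tool is classical. The edges by which a Markov chain last left each of its states form a random spanning tree with an explicit law (Anantharam & Tsoucas, 1989; Broder, 1989; Aldous, 1990). It is also known that the sensitivity of a stationary distribution is limited by the number of perturbed states (O'Cinneide, 1993; Owen & Horowitz, 2023). To our knowledge, the use of last exits as an importance weight, its extension to eligibility traces, and its optimality are new.

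## 1. Notation and Main Result

We treat experience as one stream $s_0,a_0,r_1,s_1,\dots$, generated by a behavior policy $b$ in an MDP with transition probabilities $p(s'|s,a)$. The distribution of a reward depends only on its transition. We write $x_t=(s_t,a_t)$.

In an episodic task the terminal state $\partial$ is a state of the stream, with a single action that leads to the next start state. If the first action of an episode is prescribed, as in Precup et al. (2001), we use copies of the start states at which both policies follow the prescription.

The target policy is $\pi$, the importance sampling ratio is $\rho(s,a)=\pi(a|s)/b(a|s)$, and $\rho_t=\rho(x_t)$. The two policies agree outside a set $K$ of $k$ *decision states*.

We assume throughout that (1) the state and action sets are finite; (2) $b$ gives positive probability to every action, and under $b$ every state can be reached from every other; and (3) under $\pi$ some state can be reached from all states. In an episodic task, (3) holds whenever $\pi$ terminates from every state.

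Each policy then has a unique stationary distribution, $d_b$ or $d_\pi$, on states and on state–action pairs. In an episodic task $d_\pi$ is proportional to the expected number of visits per episode, which is the distribution used by Precup et al. We write $E_b$ and $E_\pi$ for expectations in steady state.

A *weighting* is any sequence of integrable real random variables $w_t$ that is jointly stationary with the behavior stream. It may use memory, randomization or knowledge of $p$. We call it *exact* if, for some $\kappa>0$,

$$E_b\big[w_t\,\mathbf 1\{x_t=x\}\big]=\kappa\, d_\pi(x)\qquad\text{for all }x. \tag{1}$$

The constant $\kappa=E_b[w_t]$ only rescales the step size, so we measure spread by the *normalized variance* $V(w)=\operatorname{var}(w_t)/\kappa^2$.

The episode-long product is exact, but its variance can be infinite even for $k=1$. Let the decision state repeat with probability $\eta$, whatever the action, and otherwise terminate. If the policies differ there, then $\chi=\sum_a\pi(a|s)^2/b(a|s)>1$. The second moment of the product is infinite once $\eta\chi\ge1$.

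Now let $f_t(s)$ be the last action taken in $s$ up to and including time $t$, in the current episode or an earlier one. The *last-action weight* is

$$w_t=\prod_{s\in K}\rho\big(s,f_t(s)\big). \tag{2}$$

It is bounded, and the table $f_t$ serves all target policies that agree with $b$ outside $K$.

To analyze it, call a triple $e=(s,a,s')$ with $p(s'|s,a)>0$ an *edge*. For $\mu\in\{b,\pi\}$ let $q_\mu(e)=\mu(a|s)\,p(s'|s,a)$. A *tree rooted at $s$* is a choice of one edge out of every other state such that following the chosen edges always leads to $s$. Let

$$\tau_\mu(s)=\sum_{\text{trees }\mathcal T\text{ rooted at }s}\ \prod_{e\in\mathcal T}q_\mu(e),\qquad Z_\mu=\sum_s\tau_\mu(s).$$

A *table of depth $m$* lists $m$ edges out of each state. The table $C_t$ holds the last $m$ edges by which each state was left before time $t$, with the most recent on top. We call $(s,C)$ *admissible* if the top edges of the states other than $s$ form a tree rooted at $s$. The following lemma is the argument of Anantharam and Tsoucas (1989), extended to any depth for use in Section 6.

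**Lemma 1** *For $\mu\in\{b,\pi\}$, give each admissible $(s,C)$ the mass $\prod_{e\in C}q_\mu(e)$, and give all other pairs mass zero. This measure is invariant for the chain $(s_t,C_t)$ under $\mu$. Moreover, $Z_\mu>0$ and $\tau_\mu(s)=Z_\mu d_\mu(s)$. Under $b$, the invariant measure is unique up to scale.*

**Proof:** A step along $e=(s,a,s')$ puts $e$ on top of the list of $s$ and drops the bottom entry. If $(s,C)$ was admissible, then every state now leads to $s$ and on to $s'$. The new pair is thus admissible.

Conversely, let $(s',C')$ be admissible. Its top edges, including that of $s'$, contain exactly one cycle, and this cycle passes through $s'$. If an admissible $(s,C)$ steps to $(s',C')$, then $s$ lies on the cycle and its top edge $e$ in $C'$ leads to $s'$. This determines $s$. The table $C$ is obtained from $C'$ by removing $e$ and adding some edge $e'$ out of $s$ at the bottom. Every choice of $e'$ gives an admissible pair. The mass flowing into $(s',C')$ is therefore

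$$\sum_{e'}q_\mu(e')\prod_{e''\in C'}q_\mu(e'')=\prod_{e''\in C'}q_\mu(e''),$$

which proves invariance.

Summing out the entries that are not in the tree leaves mass $\tau_\mu(s)$ at $s$, so $\tau_\mu$ is invariant for the chain of states. Some state is reachable from all others, so some tree has positive mass. Hence $Z_\mu>0$ and $\tau_\mu=Z_\mu d_\mu$.

Finally, fix a path that leaves every state at least $m$ times. Under $b$, from any $(s,C)$, the chain can reach the start of this path and follow it, and it then always arrives at the same pair. This gives uniqueness. ∎

**Theorem 1** *Under assumptions 1–3, the last-action weighting is exact, with $\kappa=Z_\pi/Z_b$. More generally, for every bounded function $g$ of the transition $(s_t,a_t,r_{t+1},s_{t+1})$,*

$$E_b[w_t\,g]=\kappa\,E_\pi[g].$$

**Proof:** Take $m=1$, and let $v_t$ be the product of $\rho$ over the top edges of the states other than $s_t$. Because $\rho=1$ outside $K$, we have $w_t=v_t\rho_t$. By Lemma 1 and the identity $q_\pi=\rho\, q_b$,

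$$E_b\big[v_t\mathbf 1\{s_t=s\}\big]=\frac1{Z_b}\sum_{\mathcal T\text{ rooted at }s}\ \prod_{e\in\mathcal T}\rho(e)\,q_b(e)=\frac{\tau_\pi(s)}{Z_b}=\kappa\, d_\pi(s).$$

Given $s_t$, the next transition is independent of $C_t$, and the factor $\rho_t$ converts its law under $b$ to its law under $\pi$. ∎

## 2. The Least Possible Variance

For any exact weighting, (1) says that $E_b[w_t\mid x_t=x]=\kappa\,d_\pi(x)/d_b(x)$. Jensen's inequality then gives the familiar bound (see Liu, Bacon & Brunskill, 2020)

$$1+V(w)\ \ge\ \sum_x\frac{d_\pi(x)^2}{d_b(x)}, \tag{3}$$

with equality for the true density ratio. That ratio depends on the unknown dynamics. We now show that knowing the dynamics is of no help in the worst case.

**Theorem 2** *Fix $k\ge1$ decision states, and at each of them fix two different action distributions $\pi(\cdot|s)$ and $b(\cdot|s)$ with all entries positive. Let $\rho_s^+$ and $\rho_s^-$ be the largest and smallest ratios at $s$, and let $R=\prod_{s\in K}\rho_s^+/\rho_s^-$.*

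*(a) In every MDP that has these decision states and satisfies assumptions 1–3, the last-action weighting has $V(w)\le (R-1)^2/(4R)$.*

*(b) For every $\varepsilon>0$ there is such an MDP, episodic and with only three other states, in which every exact weighting has $V(w)\ge (R-1)^2/(4R)-\varepsilon$.*

**Proof:** (a) The weight lies between $w^-=\prod_s\rho_s^-$ and $Rw^-$. Taking the expectation of $(Rw^--w_t)(w_t-w^-)\ge0$ gives $\operatorname{var}(w_t)\le(Rw^--\kappa)(\kappa-w^-)$. With $y=w^-/\kappa$ we obtain Kantorovich's bound,

$$V(w)\le(Ry-1)(1-y)\le\frac{(R-1)^2}{4R}.$$

(b) Number the decision states $1,\dots,k$. At state $s$, let $a_s^+$ and $a_s^-$ be actions with ratios $\rho_s^+$ and $\rho_s^-$. Action $a_s^+$ moves to $s+1$. Action $a_s^-$ moves to $s-1$, except that $a_1^-$ ends the episode. Any other action leaves the state unchanged.

The other states are $0$, $k+1$ and $\partial$, each with one action. Episodes start in state $0$, remain there for a geometric time with mean $h_0$, and then move to $1$. State $k+1$ is held for a geometric time with mean $h_1$ and then returns to $k$.

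Let $n_\mu(s)$ be the expected number of visits to $s$ per episode under $\mu$. Each episode uses $a_1^-$ once, so $n_\mu(1)\,\mu(a_1^-|1)=1$. For $1\le s<k$, each episode moves from $s$ to $s+1$ as often as it moves back, so

$$n_\mu(s)\,\mu(a_s^+|s)=n_\mu(s+1)\,\mu(a_{s+1}^-|s+1).$$

The expected number of entries into $k+1$ is therefore

$$N_\mu=\prod_{s=1}^k\frac{\mu(a_s^+|s)}{\mu(a_s^-|s)},\qquad\text{and}\qquad N_\pi=R\,N_b .$$

Set $h_0=Rh$ and $h_1=h/N_b$, with $h$ large. The expected times spent in $0$ and $k+1$ are $Rh$ and $h$ under $b$. Under $\pi$ they are both $Rh$. The expected time spent elsewhere does not depend on $h$. As $h\to\infty$,

$$\big(d_b(0),d_b(k+1)\big)\to\Big(\frac R{1+R},\frac1{1+R}\Big),\qquad \big(d_\pi(0),d_\pi(k+1)\big)\to\Big(\frac12,\frac12\Big).$$

These two states contribute to the right side of (3) an amount that tends to

$$\frac{1+R}{4R}+\frac{1+R}{4}=1+\frac{(R-1)^2}{4R}.\qquad ∎$$

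The minimax variance is thus exactly $\sinh^2(\tfrac12\ln R)$. If every ratio lies in $[e^{-\epsilon},e^{\epsilon}]$, this is at most $\sinh^2(k\epsilon)$. It does not depend on the length of episodes, the mixing time or the number of other states. Part (b) covers restarts, rejection rules and learned ratios alike, provided that they are exact.

## 3. Eligibility Traces and Convergence

We approximate action values by $\theta^\top\phi(s,a)$, with $\phi=0$ at $\partial$. With discount $\gamma$, the TD error is

$$\delta_t=r_{t+1}+\gamma\sum_a\pi(a|s_{t+1})\,\theta^\top\phi(s_{t+1},a)-\theta^\top\phi(x_t).$$

The on-policy trace is $e_t=\gamma\lambda e_{t-1}+\phi(x_t)$, reset to zero at $\partial$. Write $E_\pi[\delta_te_t]=c-A\theta$. The on-policy solution is $\theta^*=A^{-1}c$, and in episodic tasks this is also the limit of the algorithm of Precup et al.

For $\lambda=0$ our update is

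$$\theta_{t+1}=\theta_t+\alpha_t\,w_t\,\delta_t\,\phi(x_t). \tag{4}$$

For $\lambda>0$, the usual off-policy trace would bring back products of unbounded length. We avoid them by making the trace part of the state. Scale the features so that $|\phi_i|<1$, and represent the trace of feature $i$ by a random sign $\sigma_i\in\{-1,1\}$. Each feature keeps its own table of last ratios, indexed by decision state and sign, as in Figure 1.

---

Initialize $\theta$ and the signs $\sigma_i$ arbitrarily. For each $i$, $s\in K$ and $\sigma=\pm1$, set $\ell_i(s,\sigma)$ to the ratio of an arbitrary action at $s$.

On each transition $(s,a,r,s')$, compute $\delta$. Then, for each feature $i$:

1. If $s\in K$, set $\ell_i(s,\sigma_i)\leftarrow\rho(s,a)$.
2. Let $w_i$ be the product of the $2k$ entries of $\ell_i$.
3. If $s=\partial$, redraw $\sigma_i$ with mean $0$. Otherwise, with probability $1-\gamma\lambda$, redraw $\sigma_i$ with mean $\phi_i(s,a)$.
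4. Set $\theta_i\leftarrow\theta_i+\alpha\,w_i\,\sigma_i\,\delta$.

*Figure 1.* Incremental implementation of last-action TD(λ).

---

At most one entry of each table changes per step. Keeping the product of the nonzero entries and a count of the zero entries makes step 2 take constant time.

For convergence we further assume that (4) the chain of states under $b$ is aperiodic; (5) rewards are bounded and $\gamma\lambda<1$; (6) $A$ is positive definite; and (7) the step sizes are deterministic, positive and nonincreasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. Assumption 6 is the usual on-policy condition. It holds if the features are linearly independent on the support of $d_\pi$ and either $\gamma<1$ or the task is episodic (Bertsekas & Tsitsiklis, 1996, Section 6.3).

**Theorem 3** *Under assumptions 1–7, the algorithm of Figure 1 converges to $\theta^*$ w.p.1. For $\lambda=0$, so does update (4).*

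**Proof:** We use Proposition 4.8 of Bertsekas and Tsitsiklis (1996). It concerns an iteration $\theta_{t+1}=\theta_t+\alpha_t(c(Y_t)-A(Y_t)\theta_t)$ driven by a Markov process $Y_t$, with $c(\cdot)$ and $A(\cdot)$ bounded. Suppose that their conditional means given $Y_0$ converge geometrically, uniformly in $Y_0$, to their steady-state means $\bar c$ and $\bar A$, and that $\bar A$ is positive definite. Then, with step sizes as in assumption 7, $\theta_t\to\bar A^{-1}\bar c$ w.p.1.

Let $\sigma_{i,t}$ be the sign after step 3 at time $t$. The pairs $(s_t,\sigma_{i,t-1})$ are the states of an MDP with $2k$ decision states. Both signs have positive probability after every step, so this MDP inherits assumptions 1–3. Its last-action weight is $w_{i,t}$, and $\sigma_{i,t}\delta_t$ is a function of its current transition. For fixed $\theta$, Theorem 1 gives a constant $\kappa_i>0$ such that

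$$E_b[w_{i,t}\,\sigma_{i,t}\,\delta_t]=\kappa_i\,E_\pi[\sigma_{i,t}\,\delta_t].$$

Conditional on the stream, the mean of $\sigma_{i,t}$ is zero at $\partial$. Elsewhere it is $\gamma\lambda$ times its previous value plus $(1-\gamma\lambda)\phi_i(x_t)$. In steady state it therefore equals $(1-\gamma\lambda)e_{i,t}$. The mean update is thus

$$\Lambda(c-A\theta),\qquad \Lambda=(1-\gamma\lambda)\operatorname{diag}(\kappa_i).$$

In the coordinates $\Lambda^{-1/2}\theta$ its matrix is $\Lambda^{1/2}A\Lambda^{1/2}$, which is positive definite, and its zero corresponds to $\theta^*$.

Let $Y_t$ consist of the current transition, the signs before and after it, and the tables. The coefficients of the update are bounded functions of $Y_t$. Fix a finite sequence of transitions and signs in which every state is left once with all signs $+1$ and once with all signs $-1$. By assumptions 2 and 4, there is a fixed number of steps after which this sequence has just been completed, with probability bounded below uniformly in $Y_0$. The state, signs and tables then no longer depend on $Y_0$. This is Doeblin's condition, and it gives uniform geometric convergence.

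For (4) the argument is the same without the signs, and the mean update is $\kappa(c-A\theta)$. ∎

Because the limit is $\theta^*$, the on-policy error bounds apply unchanged. Episodes need not be bounded, and the task need not be episodic.

## 4. Shorter Products and Smaller Memories

Our algorithms multiply $k$ ratios when $\lambda=0$, and $2k$ otherwise. We now show that neither number can be reduced.

Consider a single feature and an update $\alpha\,z_t\delta_t$. We call $z_t$ a *product rule of length $L$* if it is a linear combination of products of at most $L$ observed ratios. The coefficients and the selected time steps may be random and may depend on the stream and on $p$, but not on $\pi$. We require them to be jointly stationary with the stream, and the sum of the absolute coefficients to be integrable. The rule is *exact* if for every $\pi$ there is a $\kappa(\pi)>0$ with

$$E_b\big[z_t\mathbf 1\{x_t=x\}\big]=\kappa(\pi)\,E_\pi\big[e_t\mathbf 1\{x_t=x\}\big]\qquad\text{for all }x. \tag{5}$$

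Update (4) and Figure 1 give exact product rules of lengths $k$ and $2k$, by the argument of Theorem 3.

**Theorem 4** *For every $k\ge1$ there is an episodic MDP with $k$ decision states and one feature in which every exact product rule has $L\ge k$ if $\gamma\lambda=0$, and $L\ge2k$ if $0<\gamma\lambda<1$.*

**Proof:** Episodes start in state $0$, which leads to state $1$. Each of the states $1,\dots,k$ has two actions. Action *go* moves to the next state. Action *stay* repeats the state or terminates, each with probability $1/2$. State $k+1$ terminates. The feature is $1/2$ at $0$ and $k+1$, and zero elsewhere.

Let $b$ be uniform, and let $\pi$ choose *stay* with probability $u\in(0,1)$ at every decision state. Every ratio is then $1$, $2u$ or $2(1-u)$. The left sides of (5) at states $0$ and $k+1$ are therefore polynomials $Q_0(u)$ and $Q_1(u)$ of degree at most $L$, and $Q_0\ne0$.

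Put $\beta=\gamma\lambda$. Under $\pi$, the probability of passing from $s$ to $s+1$ is $(1-u)/(1-u/2)$. If each step of the passage is discounted by $\beta$, this becomes $\beta(1-u)/(1-\beta u/2)$. The trace at $k+1$ consists of the feature there plus the discounted feature from state $0$. Hence (5) requires

$$\frac{Q_1(u)}{Q_0(u)}=\Big(\frac{1-u}{1-u/2}\Big)^k+\beta\Big(\frac{\beta(1-u)}{1-\beta u/2}\Big)^k .$$

This holds on an interval, so it is an identity of rational functions. The right side has a pole of order $k$ at $u=2$. If $0<\beta<1$, it has another of order $k$ at $u=2/\beta$. The polynomial $Q_0$ must vanish to order at least $k$ at each pole. ∎

Off-policy learning is often used to learn about many target policies from one stream, so it is also natural to ask how much must be remembered. By a *shared memory* we mean a process $y_t$, jointly stationary with the stream, whose law does not depend on $\pi$. The weight is then $W(\pi,y_t,x_t)$, for a function $W$ that does not depend on the dynamics. The table of last actions is a shared memory with $\prod_{s\in K}|\mathcal A(s)|$ values, where $\mathcal A(s)$ is the action set at $s$.

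**Theorem 5** *Suppose that a shared memory takes values in a set of size $M$, and that it gives an exact weighting for all target policies and all dynamics on $K$ and two further states, subject to assumptions 1–3. Then $M\ge\prod_{s\in K}|\mathcal A(s)|$.*

**Proof:** For each $f\in\prod_s\mathcal A(s)$, consider the following combination lock. Episodes start in state $1$. At state $s\le k$, action $f(s)$ moves to $s+1$ and all other actions terminate. State $k+1$ has one action, which terminates.

Let $P_f(y)$ be the steady-state probability, in this lock, of being at $k+1$ with memory $y$. Let $\pi_{f'}$ be the deterministic policy $f'$. It visits $k+1$ if and only if $f'=f$. By exactness, the matrix with entries

$$\sum_y P_f(y)\,W(\pi_{f'},y,k+1),$$

indexed by $f$ and $f'$, is diagonal with positive diagonal. Its rank is $\prod_s|\mathcal A(s)|$. It is also a sum of $M$ matrices of rank at most one. ∎

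## 5. An Illustration

Two examples show the range of behavior behind these worst-case results. Both use the action probabilities of the gridworld of Precup et al. The target policy chooses *down* with probability $0.4$ and *up* with probability $0.1$, the behavior policy reverses these, and each sideways action has probability $0.25$. The ratios are $4$, $1/4$ and $1$, and their second moment is $\chi=2.125$.

First take a single column of $k$ cells, numbered from the top. Episodes start in cell $1$ and end on moving up from it. Sideways moves, and *down* in cell $k$, leave the agent in place. A run of $j$ moves into the bottom wall contributes a factor $(0.1\times4^2)^j=1.6^j$ to the second moment of the episode-long product, so its variance is infinite.

By contrast, when the agent is in cell $j$, its last action was *down* in every cell above and *up* in every cell below. Thus $w_t=4^{2j-k-1}\rho_t$. This is a function of $x_t$, so by Theorem 1 it is proportional to the true density ratio, although nothing has been estimated.

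Now take a ring of $k$ states in which every action moves one step forward. The best exact weight is $\rho_t$, with second moment $\chi$. The last-action weight is a product of $k$ independent ratios, with second moment $\chi^k$. It can therefore be far from optimal on a particular problem. When episodes are short and $k$ is large, it can also be worse than the original product. In the form (2) it is best suited to policies that differ in few states, or by small amounts.

## 6. On the Possibility of Lower Variance with Deeper Tables

The loss on the ring can be removed by remembering more. Suppose that all $n$ states are recognizable, and keep the table $C_t$ of depth $m$. Consider all ways of choosing one of the $m$ entries at each state other than $s$ so that the chosen edges form a tree rooted at $s$. Let $\hat\tau_b(s)$ be the number of such choices, and let $\hat\tau_\pi(s)$ be the sum, over these choices, of the product of the chosen ratios. By the matrix-tree theorem (Tutte, 1948), both are determinants of order $n-1$. Define

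$$v_t^{(m)}=\frac{\hat\tau_\pi(s_t)}{\hat\tau_b(s_t)},\qquad w_t^{(m)}=v_t^{(m)}\rho_t,$$

with $0/0=0$. For $m=1$, in steady state, this is the last-action weight. In general it is a ratio of two estimates, which one would expect to be biased. The next theorem shows that (1) nevertheless holds at every depth.

**Theorem 6** *Under assumptions 1–3, $w^{(m)}$ is exact for every $m\ge1$, with the constant $\kappa$ of Theorem 1. Its normalized variance is nonincreasing in $m$, so it obeys the bound of Theorem 2(a) whenever that applies. For each fixed MDP and pair of policies, the gap in (3) is $O(1/m)$.*

**Proof:** Work with a table of depth $m+1$. Let $E'$ denote expectation when all its entries are drawn independently from $q_b$. Let $I_s$ indicate that the top edges of the other states form a tree rooted at $s$. By Lemma 1, for every function $F$ of the table,

$$E_b\big[F\,\mathbf 1\{s_t=s\}\big]=E'[F I_s]/Z_b. \tag{6}$$

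Fix $s$, and let $v$ be the product of the ratios on the top edges of the other states. Suppose that $F$ is unchanged by reordering the first $m$ entries of any list. Averaging over these reorderings turns $I_s$ into $\hat\tau_b(s)/m^{n-1}$, and $I_sv$ into $\hat\tau_\pi(s)/m^{n-1}$. Therefore

$$E'[FI_sv]=\frac{E'[F\hat\tau_\pi(s)]}{m^{n-1}}=\frac{E'[Fv^{(m)}\hat\tau_b(s)]}{m^{n-1}}=E'[FI_sv^{(m)}].$$

By (6), $v_t^{(m)}$ is the conditional expectation of $v_t$ given $s_t$ and the table up to these reorderings. Exactness now follows as in Theorem 1.

The same calculation shows that $v_t^{(m+1)}$ is the conditional expectation of $v_t$ given $s_t$ and the wholly unordered lists, which is less information. Since $\rho_t$ is independent of the table given $s_t$, Jensen's inequality gives $V(w^{(m+1)})\le V(w^{(m)})$.

Finally, $v^{(m)}$ is a bounded function of the empirical edge frequencies $\hat q$ in the lists of depth $m$. Near $\hat q=q_b$ this function is a ratio of polynomials with positive denominator, and at $q_b$ its value is

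$$v^\infty=\tau_\pi(s)/\tau_b(s)=\kappa\,d_\pi(s)/d_b(s).$$

Hence $|v^{(m)}-v^\infty|\le B\|\hat q-q_b\|$ for a constant $B$ that does not depend on $m$. We have $E'\|\hat q-q_b\|^2=O(1/m)$, and (6) transfers this bound to $E_b$. Because $v_t^\infty\rho_t=E_b[w_t^{(m)}\mid x_t]$, the gap in (3) equals

$$E_b\big[(v_t^{(m)}-v_t^\infty)^2\rho_t^2\big]/\kappa^2=O(1/m).\qquad ∎$$

The proof of Theorem 3 applies to update (4) with $w^{(m)}$ in place of $w$, using a sequence that leaves every state $m$ times.

On the ring, $v^{(m)}$ is the product, over the other states, of the average of their last $m$ ratios. The second moment of the weight is then $\chi\,(1+(\chi-1)/m)^{k-1}$. For $k=m=100$ this is about $6.4$, compared with $2.125^{100}$ at depth one and $2.125$ for the true density ratio.

Thus the weights $w^{(m)}$ pass from a single product of ratios to the true density ratio while remaining exact and, for soft policies, minimax. We have not determined the minimax variance of the trace for $\lambda>0$, where our optimality result concerns only the length of the product. Nor do our constructions apply when the decision states cannot be recognized.
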